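# A simpler analysis of the primal-dual algorithm for network design problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of choosing a minimum-cost subgraph that has at least $f(S)$ edges in each cut $\delta(S)$. Goemans, Goldberg, Plotkin, Shmoys, Tardos, & Williamson proved that, for a symmetric weakly supermodular function $f$ with maximum value $f_{\max}$, their primal-dual algorithm has performance guarantee $2\mathcal H(f_{\max})=2(1+\frac12+\cdots+\frac1{f_{\max}})$. They also gave an explicit polynomial time bound when $f$ is proper. We give a short proof of both statements. A single induction replaces the construction of a laminar witness family and the counting argument on its tree. For proper functions, one search procedure serves both for adding and for deleting edges. The only outside results that we use are the basic theory of maximum flows and the Gomory-Hu algorithm, and these are needed only for the time bound.

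## 1 Introduction

Many questions about building cheap and reliable networks take the following form. We are given an undirected graph with nonnegative edge costs and a requirement $f(S)$ for every vertex set $S$. We must buy edges, each at most once, so that at least $f(S)$ of them leave each set $S$. The main theorem of Goemans, Goldberg, Plotkin, Shmoys, Tardos, & Williamson [4] states that a primal-dual algorithm comes within a factor of $2\mathcal H(f_{\max})$ of the optimum whenever $f$ is weakly supermodular, and it bounds the running time when $f$ is proper. (Both terms are defined in Section 2.) We reprove this theorem with the same guarantee and the same time bound. The tight examples and capacitated variants of [4] are separate results, which we do not consider.

The proof in [4] draws its harder steps from two other papers. The first, by Williamson, Goemans, Mihail, & Vazirani [14], extends the method of Agrawal, Klein, & Ravi [1] and Goemans & Williamson [6]. It supplies a degree bound: in a minimal augmentation, the minimal violated sets have average degree at most 2. To prove this, one assigns a *witness* set to each edge, uncrosses the witnesses into a laminar family, and counts on the tree of that family. The shortest versions that we know retain this plan. Nutov [10] obtains laminarity by minimizing the total size of the witnesses, and then counts by induction, removing a minimal member of the family. Nutov & Koren [11] count by passing tokens up the tree.

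The second paper, by Gabow, Goemans, & Williamson [3], supplies the implementation. It relates proper functions to cut-trees, and maintains a Picard-Queyranne representation [13] of minimum cuts as edges are added. It also introduces a separate method for deleting edges, with its own analysis.

Jain [8] later achieved the better guarantee of 2 by iterated rounding. Even in its simplified forms [2, 9], his proof requires a laminar basis for an extreme point, followed by a counting argument. His algorithm solves linear programs with exponentially many constraints, and his result gives neither the guarantee for the primal-dual algorithm nor its time bound.

| Step | Earlier proofs | This paper |
|---|---|---|
| Degree bound | build a laminar witness family, then count on it [10, 11, 14] | one induction |
| Finding minimal violated sets (proper $f$) | maintain representations of minimum cuts under edge insertions [3, 4] | fewer than $2n$ graph searches per query, using fixed flows |
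| Deleting edges quickly (proper $f$) | a separate method and analysis [3] | the same searches |

Figure 1: The steps of the proof that are simplified here

Our proof differs in two ways (see Figure 1). First, we prove the degree bound for *any* set of vertices that meets all witnesses. This stronger statement survives the removal of an edge. To choose the edge, we observe that the witnesses are themselves the maximizers of a weakly supermodular function, so that no witness splits a minimal one. No laminar witness family or tree is needed. Second, we find the minimal violated sets by a procedure that keeps nothing between calls except some flows computed at the start of the phase. Deleting an edge is then no different from adding one.

The algorithm and the harmonic sum come from [4]. Witnesses, and the reduction of the cost bound to the degree bound, come from [14]. Reusing fixed flows throughout a phase is an idea of [3]. The principle that a constrained minimum cut is an ordinary minimum cut for some pair of vertices goes back to Padberg & Rao [12], and was extended in [3] and by Goemans & Ramakrishnan [5]; we prove the form that we need.

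Section 2 contains the definitions and two elementary lemmas. Section 3 describes the algorithm and proves the guarantee, and Section 4 proves the time bound.

## 2 Preliminaries and Definitions

Let $G=(V,E)$ have $n$ vertices, $m$ edges, and costs $c(e)\ge 0$. An edge *covers* a set $S\subseteq V$ if exactly one of its endpoints is in $S$, and $\delta(S)$ is the set of edges of $E$ that cover $S$. For any set $J$ of edges on $V$, let $d_J(S)$ be the number of them that cover $S$, and write $d_J(v)$ for $d_J(\{v\})$. A set $B$ *splits* $A$ if both $A\cap B$ and $A-B$ are nonempty. The word *minimal* always refers to inclusion. The problem is

$$
(IP)\qquad
\begin{array}{lll}
\text{minimize} & \sum_{e\in E}c(e)x(e) & \\
\text{subject to} & x(\delta(S))\ge f(S), & S\subseteq V,\\
& x(e)\in\{0,1\}, & e\in E.
\end{array}
$$

We assume that $(IP)$ is feasible. Let $Z^*_{IP}$ be its optimal value, and let $Z^*_{LP}$ be that of the relaxation with $0\le x(e)\le 1$.

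Throughout, $f:2^V\to\mathbf Z$ satisfies $f(V)=0$ and $f(S)=f(V-S)$, and $f_{\max}=\max_S f(S)$. Such a function is *weakly supermodular* if, for all $A$ and $B$,

$$f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A-B)+f(B-A)\}.$$

It is *proper* if $f(A\cup B)\le\max\{f(A),f(B)\}$ for all disjoint $A$ and $B$.

Given nonnegative weights on the pairs of vertices, the associated *cut function* $d$ assigns to $S$ the total weight of the pairs that cover it. Checking one pair at a time gives

$$d(A)+d(B)\ge\max\{d(A\cap B)+d(A\cup B),\ d(A-B)+d(B-A)\}.\tag{1}$$

The next two facts are standard (compare [4, 14]). We include their proofs for completeness.

**Lemma 2.1** If $f$ is proper, then it is weakly supermodular.

*Proof:* Complementing $A$ or $B$ merely exchanges the two sums on the right side of the required inequality. So we may assume that $A\cap B$ has the least $f$-value among $A\cap B$, $A-B$, $B-A$, and $V-(A\cup B)$. Then $f(A)\le f(A-B)$ and $f(B)\le f(B-A)$. ∎

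**Lemma 2.2** If $f$ is weakly supermodular and $d$ is a cut function, then no maximizer of $f-d$ splits a minimal maximizer.

*Proof:* By (1), $f-d$ is weakly supermodular. Hence, if $A$ and $B$ are maximizers, then so is $A\cap B$ or $A-B$. If $A$ is minimal, that set equals $A$. ∎

For the time bound, let $\rho$ be the time to evaluate $f$, and let $m'=\min\{m,nf_{\max}\}$. When measuring time we take $G$ to have no isolated vertices and at most $f_{\max}$ edges between any two vertices, so that $n\le 2m'$ and $m\le nm'$. This can be arranged once, in linear time. An isolated vertex of a feasible instance affects no value of a proper function, and the algorithm below needs only the $f_{\max}$ cheapest edges of any parallel class.

## 3 The Algorithm

### 3.1 The algorithm of Goemans et al.

The algorithm WEAKLY-SUPERMODULAR of [4] has one phase for each $k=f_{\max},f_{\max}-1,\dots,1$. Let $I$ be the set of edges bought in earlier phases; initially $I=\emptyset$. At the start of a phase,

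$$f(S)-d_I(S)\le k\qquad\text{for all }S\subseteq V.\tag{2}$$

Given a set of edges $F$, we say that $S$ is *violated* for $F$ if $f(S)-d_I(S)=k$ and $d_F(S)=0$. The complement of a violated set is violated. The minimal violated sets are called *active*. When violated sets exist, they are the maximizers of $f-d_I-d_F$. By Lemma 2.2, **no violated set splits an active set**, and in particular the active sets are disjoint.

Each phase runs the following procedure of [14].

*Growth stage.* Start with $F=\emptyset$ and $y(S)=0$ for all $S$. While some set is violated for $F$, raise $y(C)$ at the same rate for all active sets $C$, until an edge $e\in E-I$ that covers an active set satisfies $\sum_{S:e\in\delta(S)}y(S)=c(e)$. Add one such edge to $F$.

*Deletion stage.* Examine the edges of $F$ in the reverse of the order in which they were added, and delete an edge if no set is violated without it. Let $F'$ be the set of edges that remain, and add $F'$ to $I$.

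By feasibility, every violated set is covered by an edge of $E-I$, so the growth stage is well defined. Each new edge covers a set that no earlier edge of $F$ covers. Thus $F$ is a forest, and there are fewer than $n$ iterations. At all times,

$$\sum_{S:e\in\delta(S)}y(S)\le c(e)\qquad\text{for all }e\in E-I,\tag{3}$$

with equality for $e\in F$. At the end of the phase, (2) holds with $k-1$ in place of $k$. Hence the final set of edges is feasible.

The following statement combines Theorems 3.3 and 3.6 of [4].

**Theorem 3.1** If $f$ is weakly supermodular and $(IP)$ is feasible, then in $f_{\max}$ phases WEAKLY-SUPERMODULAR finds a solution of cost at most $2\mathcal H(f_{\max})Z^*_{LP}\le 2\mathcal H(f_{\max})Z^*_{IP}$. If $f$ is proper, then $O(nm'f_{\max}+n^2m'+n^2\rho)$ time suffices for each phase.

We first prove the degree bound, then deduce the guarantee, and finally give the implementation.

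### 3.2 The simplified analysis

Fix a phase. Let $F$ and $J$ be sets of edges on $V$, not necessarily taken from $E$. We call $J$ a *cover* if $d_J(S)\ge1$ for every set $S$ violated for $F$. A *witness* is a violated set $W$ with $d_J(W)=1$. A cover is minimal exactly when each of its edges covers a witness.

**Lemma 3.2** If $J$ is a nonempty minimal cover and $T\subseteq V$ meets every witness, then

$$\sum_{t\in T}\max\{d_J(t)-1,\,0\}\le |T|-2.\tag{4}$$

*Proof:* We use induction on $|J|$, for all $F$ and $T$. If $|J|=1$, then the sum is 0, and $|T|\ge2$ because the complement of a witness is a witness.

Let $|J|\ge2$. The function $f-d_I-d_F-\frac12d_J$ equals $k-\frac12$ on witnesses and is at most $k-1$ on all other sets. Choose a minimal witness $W$. By Lemma 2.2, no witness splits $W$. Let $e=(u,v)$ be the edge of $J$ that covers $W$, where $u\in W$. Any other edge of $J$ with an endpoint in $W$ would have both endpoints there, and a witness covered by that edge would split $W$. So there is no such edge, and the vertices of $W$ contribute nothing to the sum.

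Now move $e$ from $J$ to $F$, and replace $T$ by

$$T'=(T-W)\cup\{v\}.$$

The new violated sets and the new witnesses are just the old ones that $e$ does not cover. Hence $J-e$ is a minimal cover. A new witness that meets $W$ contains $u$, and therefore contains $v$. Hence $T'$ meets every new witness, and by induction (4) holds for $J-e$ and $T'$.

Finally, pass back to $J$ and $T$, recalling that $T$ meets $W$. If $v\notin T$, then the sum does not increase, and $|T|\ge|T'|$. If $v\in T$, then the sum increases by at most 1, and $|T|\ge|T'|+1$. In both cases (4) follows. ∎

The rest of the guarantee is the usual primal-dual accounting.

**Lemma 3.3** In each phase, $\sum_{e\in F'}c(e)\le2\sum_Sy(S)$.

*Proof:* Since (3) is tight on $F'$, the left side equals $\sum_S d_{F'}(S)y(S)$. It therefore suffices to show that $\sum_{C\in\mathcal C}d_{F'}(C)\le2|\mathcal C|$ in each iteration, where $\mathcal C$ is the collection of active sets.

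Let $F$ be the set of edges at the start of the iteration. Then $J=F'-F$ is a nonempty cover. It is minimal: when an edge $e\in J$ was examined and kept, all of $F\cup J$ was present, and yet some set was violated without $e$.

Choose a vertex $t_C$ in each $C\in\mathcal C$, and let $T$ be the set of these vertices. It meets every violated set. Whenever an edge of $J$ has an endpoint in an active set $C$, move that endpoint to $t_C$. No violated set splits $C$, so each edge covers the same violated sets as before. Thus $J$ is still a minimal cover, and now $d_J(t_C)=d_{F'}(C)$. Lemma 3.2 gives

$$\sum_{C\in\mathcal C}d_{F'}(C)=\sum_{t\in T}d_J(t)\le 2|\mathcal C|-2.\qquad∎$$

*Proof of the guarantee in Theorem 3.1:* Let $x$ be an optimal solution to the relaxation. If $y(S)>0$ in the phase with parameter $k$, then $x(\delta(S)-I)\ge f(S)-d_I(S)=k$. By (3),

$$Z^*_{LP}\ \ge\ \sum_{e\in E-I}c(e)x(e)\ \ge\ \sum_S y(S)\,x(\delta(S)-I)\ \ge\ k\sum_Sy(S).$$

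By Lemma 3.3, this phase costs at most $2Z^*_{LP}/k$. Summing over $k$ gives $2\mathcal H(f_{\max})Z^*_{LP}$. ∎

## 4 Implementation for Proper Functions

Let $f$ be proper, and fix a phase. We shall find the active sets for an arbitrary forest $F\subseteq E-I$. Since each phase buys a forest, $|I\cup F|\le m'$.

Call $X$ a *$j$-cut* if $d_I(X)=j$ and $d_F(X)=0$. A $j$-cut is violated exactly when $f(X)=j+k$, and every violated set is a $j$-cut for some $j<f_{\max}$. The next lemma uses the familiar argument that smallest minimum cuts do not cross.

**Lemma 4.1** Every violated $j$-cut $S$ contains a vertex $b$ and a violated $j$-cut $X$, with $b\in X$, such that

(a) $d_I(Y)\ge j$ whenever $b\in Y\subseteq S$;

(b) $X$ is minimal among the $j$-cuts containing $b$.

*Proof:* Let $d=d_I+d_F/n$. Since $|F|<n$, we have $d_I=\lfloor d\rfloor$. For each $b\in S$, let $X_b$ minimize $d$ subject to $b\in X_b\subseteq S$, with ties broken in favor of fewer vertices.

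Any two sets $X_a$ and $X_b$ are nested or disjoint. Indeed, suppose that $b\in X_a$. As $d(X_a\cup X_b)\ge d(X_a)$, (1) gives $d(X_a\cap X_b)\le d(X_b)$, and so $X_b\subseteq X_a$. The case $a\in X_b$ is symmetric. In the remaining case $d(X_a-X_b)\ge d(X_a)$, so (1) gives $d(X_b-X_a)\le d(X_b)$, and the sets are disjoint.

The maximal sets $X_b$ therefore partition $S$. Since $f$ is proper, one of them, $X=X_b$, has $f(X)\ge f(S)=j+k$. By (2),

$$j\le d_I(X)\le d(X)\le d(S)=j.$$

Thus $X$ is a $j$-cut with $f(X)=j+k$. Statements (a) and (b) follow from the choice of $X_b$. ∎

**Preprocessing.** This is done once per phase and does not depend on $F$. Write $u\sim_jv$ if no set $Y$ with $d_I(Y)<j$ separates $u$ from $v$. This is an equivalence relation, $\sim_0$ has a single class, and $\sim_{j+1}$ refines $\sim_j$.

For $0\le j<f_{\max}$, whenever a class of $\sim_j$ breaks into two or more classes of $\sim_{j+1}$, choose one vertex from each of them. Call the chosen vertices a *group* $P$ of *level* $j$. Counting the new classes shows that $\sum_P(|P|-1)\le n-1$. The minimum cut in $(V,I)$ between any two members of $P$ has value $j$. Pick a *root* $r\in P$, and store a maximum flow in $(V,I)$, with unit capacities, between $r$ and each other member. Reversing such a flow gives a maximum flow in the opposite direction.

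To find the classes we use the theorem of Gomory & Hu [7]: there is a weighted tree on $V$ in which the least weight on each $u$-$v$ path is the value of a minimum $u$-$v$ cut in $(V,I)$. Their algorithm builds it from $n-1$ maximum flows in contractions of $(V,I)$, whose values are the weights of the tree. The classes of $\sim_j$ are the components left when tree edges of weight less than $j$ are removed.

If we root this tree, the weight of each edge is at most the degree in $I$ of its lower endpoint. Hence the weights sum to at most $2|I|\le2nf_{\max}$. Each stored flow has value less than $f_{\max}$. With augmenting paths, the whole preprocessing therefore takes $O(nm'f_{\max})$ time.

**Finding the active sets.** Consider a stored flow of value $j$, directed from $s$ to $t$. If $X$ contains $s$ but not $t$, the residual capacity leaving $X$ is $d_I(X)-j$. So $X$ is a $j$-cut exactly when no residual arc and no edge of $F$ leaves it (compare [13]).

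Given a set $A$ containing $s$, search from $A$ along residual arcs and along edges of $F$ in either direction. If the search reaches $t$, then no $j$-cut contains $A$ and omits $t$. Otherwise it returns the unique minimal such $j$-cut, which we denote by $R(A,t)$. The search takes $O(m')$ time.

For each group $P$, with root $r$, we do the following, ignoring searches that return no set.

1. Compute $R(\{b\},r)$ for every $b\in P-r$.
2. If $R(\{z\},r)$ is violated for some $z\in P-r$, fix one such $z$, and compute $R(\{b,r\},z)$ for every $b\in P-z$.

**Lemma 4.2** Every active set is among the sets computed.

*Proof:* Let $C$ be active, and let $j=d_I(C)$. Applied to $C$, Lemma 4.1 gives a vertex $b$ and a violated subset, which must be $C$ itself. Applied to $V-C$, it gives a vertex $t$ and a violated $j$-cut $D\subseteq V-C$. If $Y$ contains $b$ but not $t$, then by (1) and part (a) of that lemma,

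$$d_I(Y)+j\ \ge\ d_I(Y\cap C)+d_I(V-(Y\cup C))\ \ge\ 2j.$$

Thus $b\sim_jt$, whereas $C$ shows that $b\not\sim_{j+1}t$. So some group $P$ of level $j$ contains representatives of the $\sim_{j+1}$-classes of $b$ and $t$. Replace $b$ and $t$ by these representatives. No $j$-cut separates a vertex from its representative, so $C$ is still a minimal $j$-cut containing $b$, and $D$ is still a minimal $j$-cut containing $t$.

Let $r$ be the root of $P$. If $r\notin C$, then Step 1 finds $R(\{b\},r)=C$.

If $r\in C$, then Step 1 finds the violated set $R(\{t\},r)=D$, and so Step 2 is performed with some $z$. The violated set $R(\{z\},r)$ omits $r$ and cannot split $C$, which implies that $z\notin C$. Hence Step 2 finds $R(\{b,r\},z)=C$. ∎

*Proof of the time bound in Theorem 3.1:* Over all groups, Steps 1 and 2 make at most $2(n-1)$ searches. One evaluation of $f$ decides whether a computed set is violated. Go through the computed violated sets in order of increasing size, keeping each one that is disjoint from those already kept. This takes $O(n^2)$ time. By Lemma 4.2 it keeps exactly the active sets, because these are disjoint and every other violated set properly contains one. Thus we find the active sets for any forest, or learn that there are none, in $O(nm'+n\rho)$ time.

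A phase calls this procedure at most $n$ times in the growth stage and at most $n-1$ times in the deletion stage, for a total of $O(n^2m'+n^2\rho)$ time. If we store the slack of each inequality (3), then each growth iteration selects its edge and updates the slacks in $O(m)$ time, which adds $O(nm)=O(n^2m')$. Together with the preprocessing, a phase takes $O(nm'f_{\max}+n^2m'+n^2\rho)$ time. ∎
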